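# A SHORT PROOF OF STRONG CONVERGENCE FOR A VISCOSITY IMPLICIT ALGORITHM FOR SPLIT VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Coroian, Qin and Yao studied a viscosity implicit iteration in real Hilbert spaces. Its target solves a strongly monotone variational inequality over the common solutions, assumed to exist, of a split variational inclusion and countably many nonexpansive fixed point problems. We give a short, self-contained proof of their strong convergence theorem, under conditions on the parameters that are implied by theirs. The proof shows that the distance from the iterates to any ball centred at the target is contracted at all but finitely many steps. It needs no lemma on recursive inequalities, no preliminary proof of asymptotic regularity, and no limit of the $W$-mappings.

**Key Words and Phrases**: Split variational inclusion, hierarchical variational inequality, viscosity method, $W$-mapping, strong convergence.

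**2010 Mathematics Subject Classification**: 47H09, 47J20, 47J25.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. We put $L=\|A\|^2$, which is the spectral radius of $A^*A$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\mathrm{Fix}(S)$ is the fixed point set of $S$.

Given maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split variational inclusion problem asks for a point of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.$$
It extends the split feasibility problem of Censor and Elfving [8], and was studied by Moudafi [13] and by Byrne, Censor, Gibali and Reich [6] by means of the resolvents $J_\lambda^{B_i}=(I+\lambda B_i)^{-1}$.

Ceng, Coroian, Qin and Yao [7] added the constraints $x\in\mathrm{Fix}(S_k)$, $k\ge1$, for nonexpansive mappings $S_k$. They combined the viscosity method [12], the hybrid steepest descent method [18] and the $W$-mappings of [15] (see (2.5) below) in the scheme
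$$\begin{cases}u_n=\gamma_nx_n+(1-\gamma_n)W_nu_n,\\ y_n=J_\lambda^{B_1}\big(u_n+\gamma A^*(J_\lambda^{B_2}-I)Au_n\big),\\ x_{n+1}=\alpha_n\delta f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_n\mu F]W_ny_n.\end{cases}\tag{1.1}$$
Their Theorem 3.1 has the same assumptions on the operators and on $\lambda,\mu,\delta$, and the same conclusion, as Theorem 3.1 below. It requires $0<\gamma<1/L$, weights $0<\zeta_k\le l<1$ in $W_n$, and sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ in $(0,1]$ such that

(C1) $\alpha_n+\beta_n\le1$ and $0<a\le\beta_n\le b<1$;

(C2) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(C3) $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1$ and $\gamma_{n+1}-\gamma_n\to0$.

The proof in [7] rests on showing first that $x_{n+1}-x_n\to0$. For this it uses Suzuki's lemma [16] and the uniform convergence of $\{W_n\}$ on bounded sets [9, 15].

A shorter route to theorems of this kind is known. One proves boundedness, derives a recursion for the squared distance to the expected limit, and applies the lemmas of Maingé [11] and Xu [17], or a combination of the two [10, 14]. Aoyama and Kohsaka [3] give a general viscosity theorem for sequences of quasinonexpansive mappings, and Aoyama and Kimura [1] reduce hybrid steepest descent with $W$-mappings to known theorems on Halpern's iteration. The recent preprint [20], of which we have seen only a part, treats a related implicit scheme with $W$-mappings and controls the residuals by a dissipation term.

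In this paper we dispense with the sequence lemmas as well, by measuring the distance to a ball around the expected limit. A step that fails to contract this distance satisfies one explicit inequality. For a large ball the inequality is impossible, which gives boundedness. For an arbitrary ball it can hold only finitely often, which gives convergence.

## 2. Preliminaries

We take the following facts for granted in a real Hilbert space $H$; see [4].

- Banach's contraction principle holds, and every bounded sequence has a weakly convergent subsequence.
- The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. Moreover, $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,p-z\rangle\le0$ for all $p\in C$.
- (Minty) If $B$ is maximal monotone and $\lambda>0$, then $J=(I+\lambda B)^{-1}$ is single-valued and defined on all of $H$.

Expanding squares gives, for $x,y,z\in H$ and $t\in[0,1]$,
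$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2,\tag{2.1}$$
$$\langle x-y,y-z\rangle\ge0\ \Longrightarrow\ \|x-z\|^2-\|y-z\|^2\ge\|x-y\|^2.\tag{2.2}$$
For a resolvent $J$ as above, $x-Jx\in\lambda B(Jx)$, so monotonicity gives
$$\langle (x-Jx)-(y-Jy),\,Jx-Jy\rangle\ge0.\tag{2.3}$$
In particular $J$ is nonexpansive. Also, $Jx=x$ if and only if $0\in Bx$.

Let $F$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, that is, $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$. For $\mu>0$, expanding the square gives
$$\|(I-\mu F)x-(I-\mu F)y\|\le\sqrt{1-\mu(2\eta-\mu\kappa^2)}\,\|x-y\|.\tag{2.4}$$

Given nonexpansive mappings $S_k:H_1\to H_1$ and numbers $\zeta_k\in(0,1)$, define
$$U_{n,n+1}=I,\qquad U_{n,k}=\zeta_kS_kU_{n,k+1}+(1-\zeta_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.5}$$
By downward induction on $k$, each $U_{n,k}$ is nonexpansive and fixes every common fixed point of the $S_i$.

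Our only lemma is classical; part (i) is Browder's demiclosedness principle.

**Lemma 2.1.** *Let $S:H\to H$ be nonexpansive.*

*(i) If $q_n\rightharpoonup p$ and $q_n-Sq_n\to0$, then $Sp=p$.*

*(ii) $\mathrm{Fix}(S)$ is closed and convex.*

*Proof.* For any $p,q$, squaring $\|(q-p)+(p-Sp)\|\le\|q-Sq\|+\|q-p\|$ gives
$$\|p-Sp\|^2+2\langle q-p,p-Sp\rangle\le\|q-Sq\|\big(\|q-Sq\|+2\|q-p\|\big).$$
Taking $q=q_n$ and passing to the limit proves (i), and hence closedness. If $p$ is a convex combination of two fixed points, the same combination of their two inequalities reads $\|p-Sp\|^2\le0$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $A:H_1\to H_2$ be bounded and linear, and let $B_1,B_2$ be maximal monotone on $H_1,H_2$. Let $f,S_1,S_2,\dots:H_1\to H_1$ be nonexpansive, and let $F:H_1\to H_1$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, with $\kappa,\eta>0$. Suppose that*
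$$0<\mu<\frac{2\eta}{\kappa^2},\qquad 0<\delta<\tau:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)},\qquad \Omega:=\Gamma\cap\bigcap_{k=1}^\infty\mathrm{Fix}(S_k)\ne\emptyset.$$
*Let $\lambda>0$, let $\gamma>0$ satisfy $\gamma L<2$, and define $W_n$ by (2.5) with $\zeta_k\in(0,1)$. Let $\alpha_n,\gamma_n\in(0,1]$ and $\beta_n\in[0,1)$ satisfy*
$$\alpha_n+\beta_n\le1,\qquad \sum_{n=1}^\infty\alpha_n=\infty,\qquad \frac{\alpha_n}{1-\beta_n}\to0.\tag{3.1}$$
*Then, for every $x_1\in H_1$, the scheme (1.1) is well defined, and $\{x_n\}$ and $\{y_n\}$ converge strongly to the unique $z\in\Omega$ such that*
$$\langle(\mu F-\delta f)z,z-p\rangle\le0,\qquad\forall p\in\Omega.\tag{3.2}$$
*Equivalently, $z=P_\Omega(z-\mu Fz+\delta f(z))$.*

*Proof.* Write $J_i=J_\lambda^{B_i}$ and $\theta=\tau-\delta\in(0,1)$. The point $u_n$ exists and is unique, since $u\mapsto\gamma_nx_n+(1-\gamma_n)W_nu$ is a contraction.

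We have $\Gamma=\mathrm{Fix}(J_1)\cap A^{-1}(\mathrm{Fix}(J_2))$, so $\Omega$ is closed and convex by Lemma 2.1. By (2.4), the mapping $P_\Omega(I-\mu F+\delta f)$ is $(1-\theta)$-Lipschitzian. Its unique fixed point $z$ is the unique solution of (3.2) in $\Omega$. With $g=\delta f(z)-\mu Fz$, inequality (3.2) says that $\langle g,p-z\rangle\le0$ for all $p\in\Omega$.

Name the intermediate quantities of the $n$-th step as follows:
$$h_n=(I-J_2)Au_n,\qquad v_n=u_n-\gamma A^*h_n,\qquad w_n=W_ny_n,$$
$$s_{n,k}=S_kU_{n,k+1}y_n-y_n\qquad(1\le k\le n).$$
Thus $y_n=J_1v_n$ and $U_{n,k}y_n-y_n=\zeta_ks_{n,k}$. The argument has three steps.

**Step 1.** *No move in the chain $x_n,u_n,v_n,y_n,w_n$ increases the distance to $z$. More precisely,*
$$\begin{aligned}\|x_n-z\|^2-\|u_n-z\|^2&\ge\|x_n-u_n\|^2,\\ \|u_n-z\|^2-\|v_n-z\|^2&\ge\gamma(2-\gamma L)\|h_n\|^2,\\ \|v_n-z\|^2-\|y_n-z\|^2&\ge\|v_n-y_n\|^2,\\ \|y_n-z\|^2-\|w_n-z\|^2&\ge\textstyle\sum_{k=1}^n\zeta_1\cdots\zeta_k(1-\zeta_k)\|s_{n,k}\|^2.\end{aligned}\tag{3.3}$$

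Since $\|W_nu_n-z\|\le\|u_n-z\|$, the Cauchy–Schwarz inequality gives
$$\gamma_n\langle x_n-u_n,u_n-z\rangle=(1-\gamma_n)\langle u_n-W_nu_n,u_n-z\rangle\ge0.$$
By (2.3) and $J_1z=z$, we also have $\langle v_n-y_n,y_n-z\rangle\ge0$. So the first and third lines follow from (2.2).

By (2.3) and $J_2Az=Az$, we have $\langle h_n,Au_n-Az\rangle\ge\|h_n\|^2$. The second line follows, because its left side equals $2\gamma\langle h_n,Au_n-Az\rangle-\gamma^2\|A^*h_n\|^2$.

For the fourth line, put $D_k=\|y_n-z\|^2-\|U_{n,k}y_n-z\|^2$. From (2.1) and $\|S_kU_{n,k+1}y_n-z\|\le\|U_{n,k+1}y_n-z\|$ we get
$$D_k-\zeta_kD_{k+1}\ge\zeta_k(1-\zeta_k)\|s_{n,k}\|^2.$$
Multiply by $\zeta_1\cdots\zeta_{k-1}$ and sum over $1\le k\le n$. The left side telescopes to $D_1$, since $D_{n+1}=0$.

**Step 2.** Put
$$r_n=\|x_n-z\|,\qquad d_n=r_n-\|w_n-z\|\ge0,\qquad c_n=1-\beta_n-\tau\alpha_n\ge0.$$
For $\varepsilon>0$, let $\rho_n=\max\{r_n-\varepsilon,0\}$ be the distance from $x_n$ to the closed ball with centre $z$ and radius $\varepsilon$. Call $n$ *$\varepsilon$-exceptional* if $\rho_{n+1}>(1-\theta\alpha_n)\rho_n$.

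*Every $\varepsilon$-exceptional $n$ satisfies $r_{n+1}>\varepsilon$ and*
$$\theta\varepsilon+\frac{c_n}{\alpha_n}\,d_n<\frac{\langle g,x_{n+1}-z\rangle}{r_{n+1}}\le\|g\|.\tag{3.4}$$

With $G=I-\mu F$, the last line of (1.1) can be written as
$$x_{n+1}-z-\alpha_ng=\beta_n(x_n-z)+\alpha_n\delta\big(f(x_n)-f(z)\big)+(1-\beta_n-\alpha_n)(w_n-z)+\alpha_n(Gw_n-Gz).$$
By (2.4), $G$ is $(1-\tau)$-Lipschitzian. Hence
$$\|x_{n+1}-z-\alpha_ng\|\le(\beta_n+\alpha_n\delta)r_n+c_n\|w_n-z\|=(1-\theta\alpha_n)r_n-c_nd_n.$$
If $n$ is $\varepsilon$-exceptional, then $\rho_{n+1}>0$. So $r_{n+1}>\varepsilon$ and $r_{n+1}-\varepsilon>(1-\theta\alpha_n)(r_n-\varepsilon)$. Pairing $x_{n+1}-z-\alpha_ng$ with the unit vector $(x_{n+1}-z)/r_{n+1}$, we obtain
$$r_{n+1}-\alpha_n\frac{\langle g,x_{n+1}-z\rangle}{r_{n+1}}\le(1-\theta\alpha_n)r_n-c_nd_n<r_{n+1}-\theta\alpha_n\varepsilon-c_nd_n.$$
This proves (3.4).

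In particular, for $\varepsilon>\|g\|/\theta$ no index is exceptional, and $\{\rho_n\}$ is nonincreasing. Therefore $\{x_n\}$ is bounded, and so is $\{w_n\}$.

**Step 3.** *For each $\varepsilon>0$, only finitely many indices are $\varepsilon$-exceptional.*

Otherwise there is an infinite set of such indices along which $x_n\rightharpoonup p$ for some $p\in H_1$. All limits in this step are taken along that set.

By (3.1), $c_n/\alpha_n\to\infty$, so (3.4) forces $d_n\to0$. The left sides of (3.3) add up to $r_n^2-\|w_n-z\|^2\le2r_nd_n$, which tends to $0$. Hence
$$x_n-u_n\to0,\qquad h_n\to0,\qquad v_n-y_n\to0,\qquad s_{n,k}\to0\ \text{ for each fixed }k.$$
As $u_n-v_n=\gamma A^*h_n$ and $w_n-y_n=\zeta_1s_{n,1}$, each of $u_n,v_n,y_n,w_n$ differs from $x_n$ by a vector tending to $0$. So all of them converge weakly to $p$, and $Au_n\rightharpoonup Ap$.

Now $v_n-J_1v_n\to0$ and $Au_n-J_2Au_n\to0$. Moreover, for fixed $k$ and $n>k$,
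$$\|S_ky_n-y_n\|\le\|y_n-U_{n,k+1}y_n\|+\|s_{n,k}\|\le\|s_{n,k+1}\|+\|s_{n,k}\|\to0.$$
Lemma 2.1(i), applied to $J_1$, $J_2$ and each $S_k$, gives $p\in\Omega$. Since $\alpha_n\to0$,
$$x_{n+1}-x_n=(1-\beta_n)(w_n-x_n)+\alpha_n\big(\delta f(x_n)-\mu Fw_n\big)\to0,$$
so $x_{n+1}\rightharpoonup p$ as well. But Step 2 gives $\langle g,x_{n+1}-z\rangle>\theta\varepsilon^2$. Thus $\langle g,p-z\rangle\ge\theta\varepsilon^2>0$, contrary to (3.2). This proves Step 3.

Finally, fix $\varepsilon>0$ and take $N$ larger than every $\varepsilon$-exceptional index. For $n\ge N$,
$$\rho_{n+1}\le\rho_N\prod_{j=N}^n(1-\theta\alpha_j)\le\rho_N\exp\Big(-\theta\sum_{j=N}^n\alpha_j\Big)\to0.$$
Hence $\limsup_n r_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. By Step 1, $\|y_n-z\|\le r_n$, so $y_n\to z$. $\square$

**Remark 3.1.** The theorem and its proof relate to earlier work as follows.

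(i) Theorem 3.1 contains [7, Theorem 3.1], because (C1) and (C2) give $\alpha_n/(1-\beta_n)\le\alpha_n/(1-b)\to0$. Condition (C3), the lower bound on $\beta_n$ and the uniform bound on $\zeta_k$ are not needed, and the range of $\gamma$ is doubled.

(ii) The operators used at steps $n$ and $n+1$ are never compared. This removes Suzuki's lemma, the existence and fixed point set of $\lim_nW_n$, the uniform convergence of $\{W_n\}$, and the calculus of averaged mappings, all of which are used in [7].

(iii) The route through [10, 11, 14, 17] needs a boundedness argument, a recursion for $r_n^2$, a case distinction on whether $\{r_n\}$ is eventually monotone, and Xu's lemma. Here the single inequality (3.4) replaces all four. This is the simplification that we claim over that route. No general convergence theorem, such as those in [1, 3], is invoked.

(iv) We claim no priority for the estimates in Step 1. They express the principle that a small loss of distance forces a small displacement, due to Bruck and Reich [5] and developed for sequences of mappings in [2]; compare also [20].

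(v) The idea of examining only the steps at which a distance fails to decrease is found in Maingé [11], and related arguments for hybrid steepest descent appear in [19]. Subtracting $\varepsilon$ before iterating comes from the usual proof of Xu's lemma [17]. Comparing a residual with $\alpha_n$, as in (3.4), is also a known device, whose first source we do not know. We have not found elsewhere their combination into the one test of Step 2.
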